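# Entropy loss and estimation of the covariance matrix and the generalized variance under an unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which improvements on the usual estimators of a covariance matrix $\Sigma$ and of its determinant can be kept, under the entropy loss, when the $n$ observations are i.i.d. from an unknown density on $\mathbb R^p$ with finite second moments and unknown mean. For $\Sigma$, when $p/n\to y\in(0,1)$, all of them can be kept to first order. Let $\delta^*$ be any estimator based on a specified number $N=n-o(n)$ of the observations. We construct an estimator that, for large $n$, improves in exact risk on the sample covariance matrix under every such density. Its risk exceeds that of $\delta^*$ by at most $o(p)$, uniformly over distributions obeying a moment condition and a small ball condition. These include the normal distributions and the multivariate $t$ and Lomax distributions with finite variance. For $|\Sigma|$, no improvement can be kept: for all $n>p$ the unbiased estimator is admissible, already within finite location mixtures of normal distributions. Hence, under the Linex loss, the usual estimator of $\ln|\Sigma|$, and so of the entropy of a location-scatter family, admits no distribution-free correction.

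**Keywords:** decision theory, admissibility, covariance matrix, generalized variance, entropy loss, robustness of dominance, scale mixture model

## 1. Introduction

Improved estimation of dispersion began with two results for normal samples. James and Stein (1961) showed that the sample covariance matrix is inadmissible, and Stein (1964) showed the same for the usual estimator of a variance when the mean is unknown. The second result was developed by Brown (1968), Brewster and Zidek (1974) and Kubokawa (1994). It was carried over to the generalized variance by Shorrock and Zidek (1976) and Sinha and Ghosh (1987), and to the multivariate normal entropy by Misra, Singh and Demchuk (2005) and Mondal and Patra (2026). The first result has grown into the theory of high-dimensional covariance estimation, see Ledoit and Wolf (2018).

Much work has gone into showing that such improvements do not depend on normality. Kubokawa and Srivastava (1999) did so for the covariance matrix in elliptically contoured models. Kourouklis (2026) did so for the scale parameter and the entropy in scale mixture models, and proposed the multivariate entropy as a next problem. In these models the whole sample shares one random scale factor, so non-normal observations are dependent. Kourouklis (2026) also cautions that the customary name "robustness" is misleading for such results, since they do not concern outliers.

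In this paper the observations are independent and outliers of any kind are allowed. The model is
$$X_1,\dots,X_n\ \text{ i.i.d. from } F\in\mathcal F,\qquad n>p,\tag{1.1}$$
where $\mathcal F$ is the class of all distributions on $\mathbb R^p$ with a Lebesgue density and finite second moments. The mean $\mu$ and the covariance matrix $\Sigma=\Sigma_F$ are unknown. Put $S=\sum(X_i-\bar X)(X_i-\bar X)^T$. The usual estimators of $\Sigma$ and $|\Sigma|$ are
$$\widehat\Sigma=\frac{S}{n-1},\qquad \delta_0=\frac{|S|}{(n-1)(n-2)\cdots(n-p)} .\tag{1.2}$$
Both are unbiased for every $F$; for $\delta_0$ see van der Vaart (1965). Under the entropy loss they are therefore the best multiples of $S$ and $|S|$, whatever $F$ is. Our aim is to determine how much can be gained by an estimator that is never worse than (1.2) on $\mathcal F$.

Section 2 treats $\Sigma$ when $p/n\to y\in(0,1)$. In this regime the normal risk of $\widehat\Sigma$ is of order $p$. Theorem 2.1 starts from an arbitrary estimator $\delta^*$ based on $N=n-2\lceil n/\ln\ln n\rceil$ observations. It produces an estimator that improves on $\widehat\Sigma$ throughout $\mathcal F$ for large $n$, and has risk at most that of $\delta^*$ plus $o(p)$ on large classes of regular distributions. No equivariance or smoothness is asked of $\delta^*$. For instance, an estimator can improve on $\widehat\Sigma$ under every density and still have a vanishing fraction of its risk at all normal distributions with diagonal covariance. The construction establishes what is attainable and is not computationally efficient.

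Section 3 treats $|\Sigma|$ and the entropy, for arbitrary $n>p$. Theorem 3.1 shows that $\delta_0$ is admissible among all estimators. Thus every estimator that improves on $\delta_0$ under normality is strictly worse at some finite normal mixture.

Among earlier nonparametric results, Yatracos (2005) improved on the sample variance for all distributions with finite fourth moment under squared error. He did so by changing its constant factor, which cannot help under the entropy loss. Meeden, Ghosh and Vardeman (1985) proved nonparametric admissibility by passing to discrete submodels, which $\mathcal F$ does not contain. The results of Ledoit and Wolf (2018) do not need normality, but they are asymptotic and assume a linear model with independent components.

Three ideas used in Section 2 have precedents. Spectral functionals were estimated from fewer than $p$ observations, through unbiased estimates of moments, by Kong and Valiant (2017). The use of a test whose outcome is insensitive to single observations is in the spirit of Dwork and Lei (2009). Lemma 2.4 is a bound of the type obtained by Yaskov (2016), proved here by a sample compression argument (Floyd and Warmuth, 1995).

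In summary, distribution-free dominance costs nothing to first order for a large covariance matrix, while for the generalized variance it excludes every improvement.

## 2. Estimation of the covariance matrix under an unknown distribution

In this section $p=p_n$ and $p/n\to y\in(0,1)$. Estimators take positive definite values. The loss is
$$L(\delta,\Sigma)=\operatorname{tr}(\Sigma^{-1}\delta)-\ln|\Sigma^{-1}\delta|-p,$$
and $R(\delta,F)\in[0,\infty]$ is the risk. We write $\preceq$ for the positive semidefinite order and put
$$k=\lceil n/\ln\ln n\rceil,\qquad N=n-2k .$$
For $\kappa\ge1$, let $\mathcal R_\kappa$ be the set of $F\in\mathcal F$ for which $Z=\Sigma^{-1/2}(X_1-\mu)$ satisfies the following conditions.

(C1) $E(\|Z\|^2/p)^{1+1/\kappa}\le\kappa$.

(C2) $P(|u^TZ-b|\le h)\le\kappa h^{1/\kappa}$ for all unit vectors $u$, all $b\in\mathbb R$ and all $h>0$.

**Theorem 2.1.** *Let $p/n\to y\in(0,1)$. For each large $n$, let $\delta^*$ be any estimator of $\Sigma$ based on $N$ observations. There are estimators $\delta$ based on $n$ observations with the following properties.*

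*(a) For all $n$ above a threshold that depends on neither $F$ nor $\delta^*$,*
$$R(\delta,F)\le R(\widehat\Sigma,F)-\tfrac14n^{-4}\qquad\text{for every }F\in\mathcal F.$$

*(b) For each fixed $\kappa\geq 1$, uniformly in $F\in\mathcal R_\kappa$ and in $\delta^*$,*
$$R(\delta,F)\le R(\delta^*,F)+o(p).$$

We first construct $\delta$ for a fixed $\varepsilon\in(0,1/10)$, which will tend to zero at the end of the proof. Put
$$\theta=(1-y)/5,\qquad K=\varepsilon^{-3},\qquad \eta=\varepsilon\theta/(6K^2),\qquad r=\lfloor\sqrt n\rfloor .$$
For $J\subset\{1,\dots,n\}$ let $V_J=n^{-1}\sum_{i\in J}(X_i-\bar X_J)(X_i-\bar X_J)^T$, and let $V=S/n$. The construction has four parts.

*An auxiliary estimator.* Let $s_p=1/(S^{-1})_{pp}$, let $e_p$ be the last coordinate vector, and set
$$\delta_1=(S+n^{-2}s_pe_pe_p^T)/(n-1).$$
Its only role is to provide a small margin of risk that absorbs error terms. Since $s_pe_pe_p^T\preceq S$, for $n\ge3$ we have
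$$V\preceq\delta_1\preceq(1+2/n)V.\tag{2.1}$$

*Candidates.* Let $J\subset\{1,\dots,N+r\}$ have $N$ elements, and let $\delta^*_J$ be $\delta^*$ evaluated at $(X_i)_{i\in J}$, taken in increasing order of $i$. Let $U_J$ be the positive definite matrix of largest determinant such that
$$U_J\preceq V_{J'}\quad\text{for all }J'\subset J\text{ with at least }N-\theta n\text{ elements}.\tag{2.2}$$
For large $n$ it exists with probability one, and it is unique by strict concavity of $\ln|\cdot|$. Define
$$D_J=\{(\delta_J^*+\varepsilon U_J)^{-1}+(KU_J)^{-1}\}^{-1},\qquad\text{so that}\quad D_J\preceq KU_J\preceq KV_J.\tag{2.3}$$

*Validation.* Put $d=\lceil\sqrt{\ln n}\,\rceil$, $\ell=d^{3/2}$ and $m=\lfloor k/(2d)\rfloor$. With $T_d$ the Chebyshev polynomial, define the polynomial
$$\psi(x)=\sum_{j=0}^{d-1}\psi_jx^j=\frac1{x+\eta}\Big\{1-\frac{T_d(1-2x/\ell)}{T_d(1+2\eta/\ell)}\Big\}.$$
From disjoint pairs among the last $k$ observations, form $d$ batches of $m$ differences $\xi=(X-X')/\sqrt2$. For a positive definite $D$ let
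$$A_i=\frac1m\sum_{\xi\in\text{batch }i}D^{-1/2}\xi\xi^TD^{-1/2},\qquad B_i=A_i(I+A_i/\ell)^{-1},\qquad \hat t(D)=\sum_{j=0}^{d-1}\psi_j\operatorname{tr}(B_1\cdots B_j),$$
where the empty product is $I$. We say that $J$ is *accepted* if
$$\hat t(D_J)-\ln|D_J|+\ln|V_J|\le(1-7\varepsilon)p.\tag{2.4}$$

*The estimator.* Let $\nu$ be the least integer in $\{0,\dots,r\}$ such that some $J\subset\{1,\dots,N+\nu\}$ is accepted. Take the lexicographically first such $J$ and set
$$w=e^{-\varepsilon\nu},\qquad \delta=(1-w)\delta_1+w(D_J+\varepsilon\delta_1).\tag{2.5}$$
If no set is accepted, put $\nu=\infty$, $w=0$ and $\delta=\delta_1$.

The construction is equivariant under $x\mapsto Tx+b$ with $T$ nonsingular and lower triangular, provided $\delta^*$ is transformed along with the data. None of our bounds depends on $\delta^*$. In the lemmas and proofs of this section we therefore assume $\mu=0$ and $\Sigma=I$, and write $L(\delta)=L(\delta,I)$. "Large $n$" refers to a threshold that depends only on $\varepsilon$, the sequence $p_n$, and any constants named in the statement.

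We use the elementary bound
$$\operatorname{tr}\delta\le2L(\delta)+2p.\tag{2.6}$$
We also use the inequality of McDiarmid (1989). If a function of at most $n$ independent variables changes by at most $c$ when one variable is changed, then it deviates from its mean by more than $s$ with probability at most $2\exp\{-2s^2/(nc^2)\}$.

**Lemma 2.2.** *If $2\le p<n$, then $R(\delta_1,F)\le R(\widehat\Sigma,F)-\frac12n^{-4}$ for all $F\in\mathcal F$.*

*Proof.* Let $(v_i,Y_i)$ be finitely many i.i.d. pairs with $EY_1^2<\infty$. Let $P$ be the orthogonal projection on the column space of the matrix with rows $v_i^T$. We claim that
$$E(P_{12}Y_1Y_2)\ge0.\tag{2.7}$$
Indeed, $P_{12}$ is the limit as $s\downarrow0$ of $P^s_{12}=v_1^T(sI+\sum v_iv_i^T)^{-1}v_2$, and $|P_{12}^s|\le1$. For $i=1,2$ put $a_i=(sI+\sum_{j\ge3}v_jv_j^T)^{-1/2}v_i$, $c_i=(1+\|a_i\|^2)^{-1/2}$ and $b_i=c_ia_i$. Inverting a $2\times2$ matrix gives
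$$P_{12}^s=\frac{a_1^Ta_2}{(1+\|a_1\|^2)(1+\|a_2\|^2)-(a_1^Ta_2)^2}=c_1c_2\sum_{j\text{ odd}}(b_1^Tb_2)^j .$$
The terms have a common sign, so the partial sums are bounded by one in absolute value. Given $v_3,v_4,\dots$, the $j$th term times $Y_1Y_2$ has expectation $\|E(c_1Y_1b_1^{\otimes j})\|^2\ge0$. Dominated convergence proves (2.7).

Now let $Y_i$ be the last coordinate of $X_i$, and let $\tilde X_i$ consist of the other coordinates. Then $s_p=Y^T(I-H)Y$, where $H$ is the projection belonging to the rows $(1,\tilde X_i^T)$. Let $P$ be the projection belonging to the rows $(\tilde X_i-\tilde X_1)^T$. It has rank $p-1$ and its first row is zero. Since $H-P$ is the projection on $(I-P)\mathbf 1$, we have $H_{11}=1/(n-\mathbf 1^TP\mathbf 1)$.

Given $X_1$, the rows $2,\dots,n$ are i.i.d., so (2.7) with constant responses gives $E(\mathbf 1^TP\mathbf 1\mid X_1)\ge p-1$. By Jensen's inequality, $E(H_{11}\mid X_1)\ge1/(n-p+1)$. Applying (2.7) to $H$, we obtain
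$$Es_p\le n-nE(H_{11}Y_1^2)\le n-\frac n{n-p+1}\le(n-1)(1-n^{-2}).$$
Hence $E\{L(\delta_1)-L(\widehat\Sigma)\}\le n^{-2}(1-n^{-2})-\ln(1+n^{-2})\le-\frac12n^{-4}$. $\square$

The next lemma shows that $\hat t(D)$ bounds a truncated trace of $D$ from above for every $F$, and that the bound is nearly tight for regular $F$.

**Lemma 2.3.** *For each nonrandom positive definite $D$ and each $F\in\mathcal F$ there is a number $t(D)$ such that the following hold for large $n$.*

*(i) $t(D)\ge\operatorname{tr}(D^{-1}+\eta I)^{-1}$ and $P(|\hat t(D)-t(D)|>\varepsilon p)\le\exp(-n^{3/4})$.*

*(ii) If $F\in\mathcal R_\kappa$ and $\operatorname{tr}D^{-1}\le Cp$, with $\kappa$ and $C$ fixed, then $t(D)\le\operatorname{tr}D+\varepsilon p$.*

*Proof.* Put $\Theta=D^{-1}=EA_1$, $\Theta'=EB_1$ and $t(D)=\operatorname{tr}(\Theta'+\eta I)^{-1}$. We have $0\preceq\Theta'\preceq\ell I$ and $\Theta'\preceq\Theta$, which gives the first assertion. The batches are independent, so $E\hat t(D)=\operatorname{tr}\psi(\Theta')$.

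Since $|T_d|\le1$ on $[-1,1]$ and $T_d(1+s)\ge1+d^2s$ for $s\ge0$,
$$|\psi(x)-(x+\eta)^{-1}|\le(2\eta^2\sqrt d)^{-1},\qquad |\psi(x)|\le2/\eta\qquad(0\le x\le\ell).$$
Thus $E\hat t(D)=t(D)+o(p)$. Lagrange interpolation of $\psi(\ell z)$ at $z=0,1/d,\dots,1$ gives
$$\sum_j|\psi_j|\ell^j\le(2/\eta)(d+1)(2d)^d=n^{o(1)}.\tag{2.8}$$
Changing one $\xi$ changes one matrix $B_i=\ell I-\ell(I+A_i/\ell)^{-1}$, by a matrix of rank at most two and norm at most $\ell$. So $\hat t(D)$ changes by at most twice the sum in (2.8). McDiarmid's inequality completes the proof of (i).

For (ii), let $\rho=\ln\ln n$. Let $\bar A$ be $A_1$ with the terms for which $\xi^T\Theta\xi>\rho p$ deleted, and put $\bar\Theta=E\bar A$. Then $E\bar A^2\preceq\bar\Theta^2+s\ell\bar\Theta$, where $s=\rho p/(m\ell)\to0$. The map $A\mapsto A(I+A/\ell)^{-1}$ preserves the order $\preceq$. Completing the square, for all vectors $x$ and $v$,
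$$x^TB_1x\ge x^T\bar A(I+\bar A/\ell)^{-1}x\ge2v^T\bar Ax-v^T(\bar A+\bar A^2/\ell)v .$$
Take expectations with $v=\{(1+s)I+\bar\Theta/\ell\}^{-1}x$. This gives $\Theta'\succeq\bar\Theta\{(1+s)I+\bar\Theta/\ell\}^{-1}$. Comparing eigenvalues,
$$t(D)\le\operatorname{tr}(\bar\Theta+\eta I)^{-1}+p(s/\eta+1/\ell).$$

Next, $\bar\Theta=\Theta^{1/2}(I-\Delta)\Theta^{1/2}$, where $\Delta=E(\xi\xi^T;\ \xi^T\Theta\xi>\rho p)\preceq I$. The event here has probability at most $C/\rho$. By (C1) and Hölder's inequality, $\operatorname{tr}\Delta\le\beta^2p$ with $\beta\to0$ uniformly. Hence $\Delta\preceq\beta I+\Pi$ for a projection $\Pi$ of rank at most $\beta p$, and so $\bar\Theta+\Theta^{1/2}\Pi\Theta^{1/2}\succeq(1-\beta)\Theta$. By interlacing of eigenvalues, for $\beta\le1/2$,
$$\operatorname{tr}(\bar\Theta+\eta I)^{-1}\le\operatorname{tr}\{(1-\beta)\Theta+\eta I\}^{-1}+\beta p/\eta\le\operatorname{tr}D+3\beta p/\eta .$$
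This proves (ii). $\square$

**Lemma 2.4.** *There is $h_0=h_0(\kappa,y)\in(0,1)$ such that the following holds for $F\in\mathcal R_\kappa$ and $0<h\le h_0$. With probability at least $1-h^{\theta n/(2\kappa)}$, we have $V_{J'}\succeq\theta h^2I$ for every set $J'$ with at least $p+1+2\theta n$ elements.*

*Proof.* Suppose $u^TV_{J'}u<\theta h^2$ for such a set and a unit vector $u$. Then fewer than $\theta n$ of its points satisfy $|u^T(X_i-\bar X_{J'})|>h$. So, for some set $J''$ of $p+1+\lceil\theta n\rceil$ indices, the polytope
$$\{(u,b):\ |u^TX_i-b|\le h\text{ for all }i\in J''\}$$
contains a point with $\|u\|=1$. This polytope is almost surely bounded, so it has a vertex with $\|u\|\ge1$.

The vertex solves $u^TX_i-b=\pm h$ for some $p+1$ indices. There are at most $8^n$ choices of $J''$, these indices and the signs. Fix a choice and condition on the $p+1$ observations. By (C2), the remaining $\lceil\theta n\rceil$ constraints hold independently, each with probability at most $\kappa h^{1/\kappa}$. For small $h$ the probability of failure is thus at most $8^n(\kappa h^{1/\kappa})^{\theta n}\le h^{\theta n/(2\kappa)}$. $\square$

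*Proof of Theorem 2.1.* **Step 1: a pointwise comparison.** Put $\Lambda_J=\operatorname{tr}D_J-\ln|D_J|+\ln|V_J|$. The matrix $Q=V-V_J$ is positive semidefinite and has rank at most $2k$. By (2.1), (2.3) and $\varepsilon/K=\varepsilon^4$,
$$|D_J+\varepsilon\delta_1|\ge|D_J+\varepsilon Q|\ge|D_J|\,|I+\varepsilon^4Q^{1/2}V_J^{-1}Q^{1/2}|\ge\varepsilon^{8k}\,|D_J|\,|V|/|V_J| .$$
Also $\ln|\delta_1|\le\ln|V|+2$ and $k=o(p)$. By convexity of $L$, for large $n$,
$$L(\delta)-L(\delta_1)\le w\{\Lambda_J+\varepsilon p-(1-\varepsilon)\operatorname{tr}V\}.\tag{2.9}$$
Here $J$ is the selected set, and the right side is zero when $w=0$.

**Step 2: accepted sets are reliable under every $F$.** Let $\phi(x)=x-x/(1+\eta x)$. For $x\ge0$ we have $0\le\phi'(x)\le1$ and $\phi(x)\le\eta x^2$. Put
$$\Gamma=n^{-1}\sum_{i=1}^nX_iX_i^T\,1(\|X_i\|^2\le2p/\theta).$$
Let $\mathcal G$ be the event that the following three statements hold:

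- $|\hat t(D_J)-t(D_J)|\le\varepsilon p$ for every candidate set $J$;
- at most $\theta n$ observations satisfy $\|X_i\|^2>2p/\theta$;
- $\operatorname{tr}\phi(K\Gamma)\le\varepsilon p$.

There are at most $n^r$ candidates, and they are independent of the last $k$ observations. So Lemma 2.3(i) controls the first statement. The second is controlled by McDiarmid's inequality, since the expected count is at most $\theta n/2$. For the third,
$$E\operatorname{tr}\phi(K\Gamma)\le\eta K^2E\operatorname{tr}\Gamma^2\le\eta K^2\{p+2p^2/(\theta n)\}\le\varepsilon p/2,$$
and changing one observation changes $\operatorname{tr}\phi(K\Gamma)$ by at most $2K/\theta$. Hence $P(\mathcal G^c)\le e^{-\sqrt n}$ for large $n$, uniformly in $F\in\mathcal F$.

On $\mathcal G$, apply (2.2) to $J'=\{i\in J:\|X_i\|^2\le2p/\theta\}$. This gives $D_J\preceq KV_{J'}\preceq K\Gamma$, and therefore
$$\operatorname{tr}D_J=\operatorname{tr}(D_J^{-1}+\eta I)^{-1}+\operatorname{tr}\phi(D_J)\le\hat t(D_J)+2\varepsilon p .$$
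Together with (2.4) and (2.9), this yields
$$L(\delta)-L(\delta_1)\le w\{(1-4\varepsilon)p-(1-\varepsilon)\operatorname{tr}V\}\qquad\text{on }\mathcal G.\tag{2.10}$$

On $\mathcal G^c$ the same bound holds after $\operatorname{tr}D_J+|\hat t(D_J)|$ is added to the right side. By (2.8), $|\hat t(D_J)|\le n^2$. Let $W$ be the second largest of $\|X_1\|^2,\dots,\|X_n\|^2$. Deleting the longest observation of $J$ in (2.2) gives $\operatorname{tr}D_J\le KW$. Moreover,
$$EW^2\le\sum_{i<j}E\|X_i\|^2\|X_j\|^2\le n^4.$$
By the Cauchy–Schwarz inequality,
$$E\{L(\delta)-L(\delta_1)\}\le(1-4\varepsilon)p\,Ew-(1-\varepsilon)E(w\operatorname{tr}V)+(K+1)n^2e^{-\sqrt n/2}.\tag{2.11}$$

**Step 3: proof of (a).** Most of $E\operatorname{tr}V$ may come from very rare observations, so we need $w$ to remain large when they occur. Fix $i<j\le N$. Delete $X_i$ and $X_j$ from the list $X_1,\dots,X_{N+r}$. Define $\nu'\in\{0,\dots,r-2,\infty\}$ from the shortened list in the same way as $\nu$, with the same validation sample.

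Then $\nu\le\nu'+2$, and $\nu'$ is independent of $(X_i,X_j)$. Also $P(\nu'=l)=P(\nu=l)$ for $l\le r-2$. Hence
$$E(w\mid X_i,X_j)\ge e^{-2\varepsilon}Ew-e^{-\varepsilon(r-1)} .$$
Since $\operatorname{tr}V\ge(nN)^{-1}\sum_{i<j\le N}\|X_i-X_j\|^2$, it follows that
$$E(w\operatorname{tr}V)\ge\frac{N-1}n\,p\,\{e^{-2\varepsilon}Ew-e^{-\varepsilon(r-1)}\}.$$
For large $n$ we have $(1-\varepsilon)e^{-2\varepsilon}(N-1)/n\ge1-4\varepsilon$. The right side of (2.11) is then at most
$$pe^{-\varepsilon(r-1)}+(K+1)n^2e^{-\sqrt n/2}\le\tfrac14n^{-4}.$$
Lemma 2.2 now gives (a).

**Step 4: comparison with $\delta^*$.** Let $F\in\mathcal R_\kappa$, put $c=\theta h_0^2$, and suppose $\varepsilon\le c/2$. Let $\mathcal E$ be the intersection of $\mathcal G$, the event of Lemma 2.4 with $h=h_0$, and the event $|\operatorname{tr}V-p|\le\varepsilon p$. By (C1) and the weak law of large numbers, $P(\mathcal E)\to1$ uniformly on $\mathcal R_\kappa$.

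We argue on $\mathcal E$. Write $U$, $D$ and $\delta^*$ for the matrices belonging to $J_0=\{1,\dots,N\}$, and put $\delta'=\delta^*+\varepsilon U$. For large $n$, $N-\theta n\ge p+1+2\theta n$, so $cI$ satisfies the constraints (2.2). As $U$ maximizes $\ln|\cdot|$ on a convex set containing $cI$, we have $\operatorname{tr}U^{-1}(cI-U)\le0$. Hence
$$\operatorname{tr}U^{-1}\le p/c,\qquad\operatorname{tr}D^{-1}\le2p/(c\varepsilon).$$
By Lemma 2.3(ii), $\hat t(D)\le\operatorname{tr}D+2\varepsilon p$. Using $D\preceq\delta'$, $\ln(1+x)\le\sqrt x$, the Cauchy–Schwarz inequality for the trace norm, and (2.6),
$$L(D)-L(\delta')\le\ln|I+K^{-1}\delta'^{1/2}U^{-1}\delta'^{1/2}|\le(K^{-1}\operatorname{tr}\delta'\,\operatorname{tr}U^{-1})^{1/2}\le\varepsilon\{L(\delta')+p\}.$$
Also $L(\delta')\le L(\delta^*)+2\varepsilon p$. Therefore $L(D)\le(1+\varepsilon)L(\delta^*)+4\varepsilon p$.

If $J_0$ is accepted, then $\delta=D+\varepsilon\delta_1$ and $L(\delta)\le L(D)+2\varepsilon p$. If it is not, the failure of (2.4) and $V\succeq V_{J_0}$ give $L(D)>-\ln|V|-9\varepsilon p$. In that case (2.10) and (2.1) give
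$$L(\delta)\le L(\delta_1)\le2\varepsilon p-\ln|V|\le L(D)+11\varepsilon p .$$
Thus $L(\delta)\le(1+\varepsilon)L(\delta^*)+15\varepsilon p$ on $\mathcal E$.

We always have $\varepsilon V\preceq\delta\preceq(K+2)V$, so
$$L(\delta)/p\le(K+2)\operatorname{tr}V/p+\ln^+\{1/\lambda_{\min}(V)\}+\ln(1/\varepsilon).$$
By (C1) and Lemma 2.4, the right side is uniformly integrable over $\mathcal R_\kappa$ and large $n$. Hence $\mathcal E^c$ contributes $o(p)$ to the risk, and for large $n$,
$$R(\delta,F)\le(1+\varepsilon)R(\delta^*,F)+16\varepsilon p.$$
Lemma 2.4 also gives $R(\widehat\Sigma,F)=-E\ln|\widehat\Sigma|\le C_\kappa p$, where $C_\kappa$ depends only on $\kappa$ and $y$. Using (a) in the case $R(\delta^*,F)>C_\kappa p$, we conclude that
$$R(\delta,F)\le R(\delta^*,F)+(C_\kappa+16)\varepsilon p .$$

**Step 5: choice of $\varepsilon$.** The classes $\mathcal R_\kappa$ increase with $\kappa$. For each integer $j\geq 1$ choose $\varepsilon_j$, and then $n_j>n_{j-1}$, so that for $n\ge n_j$ part (a) holds and the excess in the last display is at most $p/j$ on $\mathcal R_j$. Using $\varepsilon_j$ for $n_j\le n<n_{j+1}$ gives both (a) and (b). $\square$

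**Remark 2.1.** Part (b) cannot hold on all of $\mathcal F$. Take $\delta^*\equiv I$. For $0<s<1$ let $F_q=(1-q)N_p(0,sI)+qN_p(0,v_qI)$, with $v_q$ chosen so that $\Sigma=I$. Then $R(\delta^*,F_q)=0$. If $\delta$ satisfies (a), then (2.6) gives $E\operatorname{tr}(\delta/s)\le Cp$ under $N_p(0,sI)$, with $C$ free of $s$. Since $L(\delta,I)\ge p\ln(1/s)-\operatorname{tr}(\delta/s)$, we get $\liminf_{q\to0}R(\delta,F_q)\ge p\{\ln(1/s)-C\}$, which is unbounded as $s\to0$.

**Example 2.1 (independent scale mixtures of normal and exponential distributions).** A log-concave real variable with second moment one has bounded fourth moment, and lies in $[-h,h]$ with probability $O(h)$. If its variance is one, its density is bounded. All these bounds are absolute. So all log-concave distributions, in particular all normal ones, belong to a single $\mathcal R_\kappa$.

Now let each $X_i$ be the image of $\varrho_iY_i$ under a fixed nonsingular affine map, where $Y_i$ is log-concave and $\varrho_i>0$ is independent of $Y_i$. Suppose $\varrho_i$ has a fixed bounded density and a finite moment of order greater than two. If $\operatorname{Var}(\varrho\,v^TY)=1$, then $E(v^TY)^2$ lies between $1/E\varrho^2$ and $1/\operatorname{Var}\varrho$. The standardized one-dimensional marginals thus have a bounded moment of order greater than two, and Minkowski's inequality gives (C1). Conditioning on $Y$ gives
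$$P(|\varrho\,v^TY-b|\le h)\le P(|v^TY|\le\sqrt h)+O(\sqrt h)=O(\sqrt h),$$
which is (C2). Hence (b) covers i.i.d. samples from the multivariate $t$ distribution with more than two degrees of freedom. It also covers the multivariate Lomax distribution with shape parameter greater than two.

**Example 2.2 (gains under normality).** For normal $F$,
$$R(\widehat\Sigma,F)/p\to1+y^{-1}(1-y)\ln(1-y)>0.$$
First let $\delta^*$ be the minimax estimator of James and Stein (1961). Its risk is $\sum_{j\le p}\{\ln(N+p-2j)-E\ln\chi^2_{N-j}\}$, which changes by $o(p)$ when $N$ is replaced by $n$. So $\delta$ is asymptotically minimax in the normal model.

Next let $\delta^*$ be the diagonal of the sample covariance matrix. Its normal risk is bounded when $\Sigma$ is diagonal, so $R(\delta,F)/R(\widehat\Sigma,F)\to0$ uniformly over these distributions. In both cases $\delta$ improves on $\widehat\Sigma$ throughout $\mathcal F$.

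## 3. Estimation of $|\Sigma|$ and the entropy

In this section $n>p\ge1$ are fixed. A positive estimator $\delta$ of $|\Sigma|$ incurs the loss $L(\delta/|\Sigma|)$, where $L(t)=t-\ln t-1$. Let $\mathcal M$ be the class of finite mixtures $\sum_jw_jN_p(\mu_j,\Omega)$, with arbitrary weights, means and common positive definite $\Omega$.

**Theorem 3.1.** *If $R(\delta,F)\le R(\delta_0,F)$ for all $F\in\mathcal M$, then $\delta=\delta_0$ almost everywhere. Consequently, $\delta_0$ is admissible in every model between $\mathcal M$ and $\mathcal F$.*

The proof first shows that such a $\delta$ must shrink $\delta_0$ on average, and then that outliers forbid this. Write $\hat x=(1,x^T)^T$ and $\Delta(x_1,\dots,x_{p+1})=\det(\hat x_1,\dots,\hat x_{p+1})$. By the Cauchy–Binet formula,
$$n|S|=\Big|\sum_{i=1}^n\hat X_i\hat X_i^T\Big|\ge\Delta(X_1,\dots,X_{p+1})^2.\tag{3.1}$$

**Lemma 3.2.** *If $X_i\sim N_p(b_i,I)$ are independent, then*
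$$E|\Delta(X_1,\dots,X_{p+1})|^{-1/2}\le C_p\max\{1,|\Delta(b_1,\dots,b_{p+1})|\}^{-1/2}.$$

*Proof.* For a standard normal $Z$ we have $E|a+bZ|^{-1/2}\le C\max(|a|,|b|)^{-1/2}$. Let $P$ be a polynomial in $s$ independent standard normal variables that is affine in each of them. By induction on $s$, $E|P|^{-1/2}\le C^s|c|^{-1/2}$ for every coefficient $c$ of $P$. The determinant is such a polynomial in the coordinates of the $X_i-b_i$. Its constant term is $\Delta(b_1,\dots,b_{p+1})$, and it has a coefficient equal to $\pm1$. $\square$

From now on $\delta$ satisfies the hypothesis of Theorem 3.1. Put $g=\ln(\delta/\delta_0)$ and $M(F)=E_Fg$.

**Lemma 3.3.** *For every $F\in\mathcal M$,*
$$E_F\delta/|\Sigma_F|\le1+M(F)\qquad\text{and}\qquad E_Fe^g\le1.\tag{3.2}$$
*In particular, $-1<M(F)\le0$ and $E_F|g|\le3$.*

*Proof.* Let $\mathcal M_r$ consist of the mixtures with $(\mu_i-\mu_j)^T\Omega^{-1}(\mu_i-\mu_j)\le r$ for all $i,j$. On this class $|\Sigma_F|\le(1+r)^p|\Omega|$. By (3.1) and Lemma 3.2, the risk $R(\delta_0,F)=\ln|\Sigma_F|-E_F\ln\delta_0$ is bounded on $\mathcal M_r$, and hence so is $R(\delta,F)$. Thus $g$ is integrable, and the first inequality in (3.2) restates $R(\delta,F)\le R(\delta_0,F)$. By Jensen's inequality,
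$$a=\sup_{F\in\mathcal M_r}E_F\delta/|\Sigma_F|<\infty .$$

For $z=(u,v)\in\mathbb R^{p+1}\times\mathbb R^{p+1}$ let $\omega_z(x)=\exp\{-(u^T\hat x)^2-(v^T\hat x)^2\}$. Gaussian integration and the equality in (3.1) give a constant $c=c_{n,p}$ with
$$1/\delta_0=c\int\prod_{i=1}^n\omega_z(X_i)\,dz.\tag{3.3}$$
Let $m_z=\int\omega_z\,dF$ and $dF_z=\omega_z\,dF/m_z$.

If $F\in\mathcal M_r$, then $F_z$ is a normal mixture with a common covariance $\Omega'\preceq\Omega$. Its means differ by $\Omega'\Omega^{-1}(\mu_i-\mu_j)$, so $F_z\in\mathcal M_r$. Using (3.3) twice, and the unbiasedness of $\delta_0$ under $F_z$,
$$E_Fe^g=c\int m_z^n\,E_{F_z}\delta\,dz\le ac\int m_z^n\,E_{F_z}\delta_0\,dz=a .$$
So $M(F)\le\ln a$ on $\mathcal M_r$. The first inequality in (3.2) then gives $a\le1+\ln a$, which forces $a=1$. As $r$ is arbitrary, (3.2) follows. Finally, $E_F|g|=2E_Fg^+-M(F)\le3$. $\square$

*Proof of Theorem 3.1.* Let $a_i=(i,i^2,\dots,i^p)^T$ and $H_i=N_p(a_i,I)$ for $i=0,1,2,\dots$. It suffices to show that $M(H_0)=0$. Indeed, (3.2) then gives $E_{H_0}(e^g-1-g)\le0$, so $g=0$ almost everywhere.

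**Step 1: limits of expectations.** Let $\gamma(i_1,\dots,i_n)$ be the expectation of $g$ when the observations are independent draws from $H_{i_1},\dots,H_{i_n}$, arranged in random order. Lemma 3.3 applied to $n^{-1}\sum_lH_{i_l}$ shows that $|\gamma|\le3n^n$.

By the theorem of Ramsey (1930), every finite colouring of the $l$-element subsets of an infinite set has an infinite monochromatic subset. We apply it to finer and finer partitions of $[-3n^n,3n^n]$ and diagonalize. This gives an infinite set $\mathbb L$ of positive integers and numbers $g_1,\dots,g_n$ such that
$$\gamma(i_1,\dots,i_l,0,\dots,0)\to g_l\qquad\text{as } i_1\to\infty,\text{ uniformly over } i_1<\dots<i_l\text{ in }\mathbb L .\tag{3.4}$$
Put $g_0=M(H_0)$.

**Step 2: adding $p$ rare components.** Fix $0<q\le1$, a finite nonempty set $A\subset\mathbb L$, and $0<\epsilon<1/p$. Take $j_1,\dots,j_p\in\mathbb L$ with $j_1>\max A$ and $j_{s+1}\ge2j_s$. Define
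$$F_0=(1-q)H_0+\frac q{\#A}\sum_{i\in A}H_i,\qquad F=(1-p\epsilon)F_0+\epsilon\sum_{s=1}^pH_{j_s}.$$
Let $Q$ be the matrix with columns $a_{j_1},\dots,a_{j_p}$. Row $s$ of $Q^{-1}$ consists of the coefficients of the polynomial
$$\frac z{j_s}\prod_{l\ne s}\frac{z-j_l}{j_s-j_l},$$
and their absolute values sum to at most $4^{p-1}/j_1$. Thus $Q^{-1}\to0$ as $j_1\to\infty$. The image of $F$ under $Q^{-1}$ converges, with its second moments, to the distribution with mass $\epsilon$ at each coordinate vector and the remaining mass at $0$. Therefore
$$|\Sigma_F|/|Q|^2\to\epsilon^p(1-p\epsilon).\tag{3.5}$$

Let $E_*$ denote expectation under $F$ given that exactly one observation comes from each $H_{j_s}$. This event has probability
$$\pi=n(n-1)\cdots(n-p+1)\,\epsilon^p(1-p\epsilon)^{n-p}.$$
Given the event, $|S|/|Q|^2$ converges in probability to $|I-\mathbf 1\mathbf 1^T/n|=1-p/n$.

Apply (3.1) and Lemma 3.2 to the $p$ distant observations and one other, whose mean $b$ ranges over a fixed finite set. Since $\Delta(a_{j_1},\dots,a_{j_p},b)^2/|Q|^2\to1$, the moment $E_*(|S|/|Q|^2)^{-1/4}$ stays bounded. The negative part of $\ln(|S|/|Q|^2)$ is therefore uniformly integrable, and
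$$\liminf_{j_1\to\infty}E_*\ln(|S|/|Q|^2)\ge\ln(1-p/n).\tag{3.6}$$

By Jensen's inequality, $E_F\delta\ge\pi\exp(E_*g+E_*\ln\delta_0)$. Note that
$$n(n-1)\cdots(n-p+1)(1-p/n)=(n-1)\cdots(n-p),$$
which is the denominator of $\delta_0$. Combining (3.2), (3.5) and (3.6), as $j_1\to\infty$,
$$(1-o(1))(1-p\epsilon)^{n-p-1}\exp(E_*g)\le1+M(F)\le1 .$$

Both $E_*g$ and $M(F)$ are averages of the bounded function $\gamma$. Also $M(F)=M(F_0)+O(\epsilon)$, and some index from $A$ is drawn twice with probability at most $n^2/\#A$. Let $j_1\to\infty$, then $\epsilon\to0$, and finally let $\min A$ and $\#A$ tend to infinity. By (3.4), for every $q\in(0,1]$,
$$\exp\Big\{\sum_{l=0}^{n-p}\binom{n-p}l(1-q)^lq^{n-p-l}g_{n-l}\Big\}\le1+\sum_{l=0}^n\binom nl(1-q)^lq^{n-l}g_{n-l}\le1.\tag{3.7}$$

**Step 3: all the $g_l$ vanish.** At $q=1$, (3.7) gives $e^{g_n}\le1+g_n$, so $g_n=0$. Suppose that $l\ge1$ is the least integer with $g_{n-l}\ne0$, and let $q\uparrow1$. The second inequality in (3.7) gives $g_{n-l}<0$. The first, together with $e^x\ge1+x$, gives
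$$\binom{n-p}l g_{n-l}\le\binom nl g_{n-l},$$
where $\binom{n-p}{l}=0$ for $l>n-p$. This is impossible, because $\binom{n-p}l<\binom nl$. Hence all the $g_l$ vanish, and in particular $M(H_0)=g_0=0$. $\square$

**Remark 3.1 (the entropy).** By Proposition 3.1 of Kourouklis (2026), estimating $|\Sigma|$ under the entropy loss is equivalent to estimating $\ln|\Sigma|$ under the Linex loss $e^u-u-1$. So $\ln\delta_0$ is admissible for $\ln|\Sigma|$ in every model between $\mathcal M$ and $\mathcal F$.

In the family of affine images of a known density, twice the Shannon or Rényi entropy equals $\ln|\Sigma|+c$ with $c$ known, and its usual estimator is $\ln\delta_0+c$. In the univariate models with a common mixing variable, Kourouklis (2026) shows that one correction term, free of the mixing distribution, improves on the usual entropy estimator. Theorem 3.1 shows that under independent sampling no single correction term does so, under the Linex loss, for all the families generated by members of $\mathcal M$.

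**Example 3.1 (normal-theory estimators).** Sinha and Ghosh (1987) improved on $\delta_0$ in the normal model under the entropy loss. By Theorem 3.1, their estimator has strictly larger risk than $\delta_0$ at some finite mixture of normal distributions with a common covariance matrix. The same is true of every other estimator that improves on $\delta_0$ under normality, equivariant or not.

Several questions remain. We do not know whether Theorem 2.1 can be achieved by an efficiently computable estimator. We also do not know whether it has an analogue for $p/n\to0$, where the error $o(p)$ would have to be replaced by $o(p^2/n)$. The proof of Theorem 3.1 uses non-elliptical mixtures, so it does not decide the admissibility of $\delta_0$ for i.i.d. elliptical observations.
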